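\documentclass[11pt,onecolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}

\newcommand{\eps}{\varepsilon}
\newcommand{\Gen}{\mathcal{L}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{Threshold Response in a Finite Network:\\ Fluctuations of Order $N^{-1/4}$ and the Effect of Faster Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\maketitle

\begin{abstract}
In the selfish response model of Theodorakopoulos, Le Boudec and Baras, users adopt protection when they learn that the infection level is above a threshold $I^*$, and drop it when they learn that it is below. In the mean-field limit, faster learning raises the equilibrium infection until it saturates at $I^*$. The equilibrium then lies on a discontinuity of the drift, where the central limit theorem for population processes does not apply.

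We prove a replacement for that theorem. It holds for population processes of size $N$, in any dimension, in which a threshold switches the acceleration of the monitored quantity but not its velocity. At a nondegenerate stable equilibrium on the threshold, the steady-state fluctuations have order $N^{-1/4}$ instead of $N^{-1/2}$. They are rapid oscillations whose squared energy converges to a square-root diffusion, and their limit law is explicit and not Gaussian. For the epidemic with one class of users, we deduce the $N^{-1/2}$ correction to the quasi-stationary mean infection at every fixed learning rate above saturation. This correction is increasing in the learning rate if and only if $2\delta/\beta+I^*\geq1$, where $\beta$ and $\delta$ are the contact and disinfection rates. Otherwise it peaks at an explicit rate, beyond which faster learning reduces the infection.
\end{abstract}

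\section{Introduction}
Large networks of interacting agents are usually analyzed through a mean-field limit, which replaces a Markov process of $N$ agents by a differential equation. For smooth transition rates the error of this replacement is well understood. The fluctuations are Gaussian and of order $N^{-1/2}$ \cite{kurtz,ethier-kurtz}. At an exponentially stable global attractor, the stationary mean-square error is $O(1/N)$ \cite{ying}, and expected values have a computable correction of order $1/N$ \cite{gast-vanhoudt}.

Rational agents do not produce smooth rates, because a best response jumps when one cost overtakes another. The resulting feedback also tends to hold the network exactly at the jump. The epidemic model of Theodorakopoulos, Le Boudec and Baras \cite{selfish} is a clear example. Users learn the infection level at rate $\gamma$, and choose protection when it exceeds a threshold $I^*$. The main finding of \cite{selfish} is that the equilibrium infection grows with $\gamma$. If it reaches $I^*$, at a rate that we call $\gamma_c$, it stays there for all larger $\gamma$. So, when users learn quickly, the mean-field limit cannot tell whether more information helps or hurts, and the smooth theory cannot tell how far the real network is from the limit. Later game-theoretic epidemic models such as \cite{frieswijk,satapathi,maitra} are also analyzed at the mean-field level.

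For discontinuous drifts, Gast and Gaujal \cite{gast-gaujal} and Roth and Sandholm \cite{roth-sandholm} prove convergence to the solutions of a differential inclusion, and \cite{gast-gaujal} gives error bounds under a one-sided Lipschitz condition. Fluctuations have been studied when the drift points towards the discontinuity from both sides, by Simpson and Kuske \cite{simpson-kuske} for diffusions and by Perry and Whitt \cite{perry-whitt} for a queueing system. There, the state is held tightly to the discontinuity, and it fluctuates along it on the usual scale. The equilibrium of \cite{selfish} is of another kind. Adopting protection does not change the number of infected users, only the rate at which that number changes, so nothing pushes the state directly towards the threshold. Control theory calls this second-order sliding \cite{levant}. It arises whenever a threshold rule acts indirectly, for example when servers are switched on and off at finite rates according to a backlog. We know of no fluctuation theorem for population processes at such an equilibrium.

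In this paper we prove one, in any dimension, under the nondegeneracy and stability assumptions (A1)--(A3) below. Let $y$ be the distance of the monitored quantity from the threshold, and let $v$ be its drift. In steady state, $(N^{1/2}y,N^{1/4}v)$ converges to a pair $(Y,V)$ with density proportional to
\[
  \exp\Big\{-\mathrm{const}\cdot\big(\tfrac12V^2+a_+Y^++a_-Y^-\big)^2\Big\},
\]
where $Y^\pm=\max(\pm Y,0)$ and $a_\pm$ are the restoring accelerations on the two sides. The network oscillates with amplitude and period both of order $N^{-1/4}$. The mean-square error of the mean-field approximation has order $N^{-1/2}$ instead of $1/N$, and expected values have an explicit correction on the same scale.

We then return to the question of \cite{selfish} for the network of $N$ identical users. For each fixed $\gamma>\gamma_c$, the mean infection, conditional on long survival of the epidemic, is $I^*+\mathcal{C}(\gamma)N^{-1/2}+o(N^{-1/2})$, and we compute $\mathcal{C}$. We find that the conclusion of \cite{selfish} extends to the whole saturated regime exactly when $2\delta/\beta+I^*\geq1$. Otherwise it is reversed beyond an explicit learning rate.

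Several ingredients are classical. The scaling $y\sim v^2$ and the stability conditions come from the theory of relay systems \cite{anosov,filippov,levant}. We average over the orbits of a Hamiltonian system, as in \cite{freidlin-wentzell}, using perturbed test functions \cite{kushner}. Averaging has been applied to smooth population processes whose damping tends to zero \cite{baxendale-greenwood}, and fluctuations of order $N^{-1/4}$ are known at critical points of Curie--Weiss models \cite{ellis-newman,daipra-tovazzi}. Here no parameter is small or critical. The new difficulty is that the energy has a kink on the threshold. The jumps across the kink contribute to the drift at leading order, and this contribution must be computed exactly for the limit theorem and bounded uniformly for the steady state. Lemma~\ref{lem:layer} serves both purposes.

Section~\ref{sec:model} defines the epidemic and the general class of processes. We prove the limit theorem on finite time intervals in Section~\ref{sec:process}, and in steady state in Section~\ref{sec:steady}. Section~\ref{sec:learning} determines the effect of the learning rate.

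\section{Model for Epidemic Propagation and Threshold Response}\label{sec:model}
\subsection{Epidemic Propagation}\label{sec:epidemic}
Each of $N$ users is Susceptible, Infected or Protected, and $S,I,P$ are the three fractions. Fix $\beta,\gamma,\delta>0$ and $I^*\in(0,1)$. One user at a time changes state, at the total rates
\begin{equation}\label{eq:rates}
\begin{aligned}
  S\to I&:\ N\beta SI, &\qquad I\to P&:\ N\delta I,\\
  S\to P&:\ N\gamma S\,p_{SP}(I), &\qquad P\to S&:\ N\gamma P\,p_{PS}(I).
\end{aligned}
\end{equation}
Here $(p_{SP},p_{PS})$ is $(1,0)$ for $I>I^*$, it is $(0,1)$ for $I<I^*$, and it is any fixed point of $[0,1]^2$ for $I=I^*$. The mean-field limit of \eqref{eq:rates} is the differential inclusion of \cite{selfish}.

\subsection{General Threshold Response}\label{sec:general}
Let $X^N$ be a continuous-time Markov chain on a finite subset of a fixed bounded set in $\mathbb{R}^d$, $d\geq2$, with generator $\Gen$ and total jump rate $O(N)$. In a fixed neighborhood of a point $x^*$, it jumps from $x$ to $x+\ell/N$ at rate $Nr_\ell(x)$, where $\ell$ ranges over a fixed finite subset of $\mathbb{Z}^d$.

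The monitored quantity is the first coordinate, and we set $y=x_1-x_1^*$. We suppose that $r_\ell=r_\ell^+$ for $y>0$ and $r_\ell=r_\ell^-$ for $y<0$. The functions $r^\pm_\ell$ are smooth on the whole neighborhood, independent of $N$, and nonnegative at $x^*$. The two drifts are $F^\pm=\sum_\ell r_\ell^\pm\ell$. For $y=0$ we require that
\[
  \sum_\ell r_\ell\,\ell=\alpha F^++(1-\alpha)F^-
\]
for some $\alpha=\alpha(x)\in[0,1]$. We set $\alpha=1$ for $y>0$ and $\alpha=0$ for $y<0$, so this identity always holds. The first two assumptions are as follows.
\begin{itemize}
  \item[(A1)] \emph{The response is indirect.} If $\ell_1\neq0$, then $r_\ell=r_\ell^+=r_\ell^-$. Also $\sigma^2:=\sum_\ell r_\ell(x^*)\ell_1^2>0$. We write $v=F_1^+=F_1^-$ for the drift of $y$.
  \item[(A2)] \emph{The point $x^*$ is an equilibrium, restored from both sides.} There are $a_+,a_->0$ and a vector $e$ such that $F^\pm(x^*)=\mp a_\pm e$ and $\nabla v(x^*)\cdot e=1$.
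\end{itemize}
Since $v(x^*)=-a_+e_1=a_-e_1$, we have $v(x^*)=0$ and $e_1=0$.

\begin{lemma}\label{lem:chart}
Under (A1) and (A2) there is a smooth $\mathbb{R}^{d-2}$-valued function $z$ such that $(y,v,z)$ are coordinates centered at $x^*$ and, with $\rho=(y^2+v^4+|z|^2)^{1/4}$,
\begin{equation}\label{eq:normal}
\begin{aligned}
  F^\pm\cdot\nabla v&=\mp a_\pm-b_\pm v+O(\rho^2),\\
  F^\pm\cdot\nabla z&=A_\pm z+m_\pm y+n_\pm v^2+O(\rho^3),
\end{aligned}
\end{equation}
for some numbers $b_\pm$, matrices $A_\pm$ and vectors $m_\pm,n_\pm$.
\end{lemma}
\begin{IEEEproof}
Choose an affine map $z^0$, vanishing at $x^*$, such that the gradients of $y$ and of the components of $z^0$ form a basis of $e^\perp$. Then $(y,v,z^0)$ are coordinates, and $F^\pm\cdot\nabla z^0$ vanishes at $x^*$. Hence $F^\pm\cdot\nabla z^0=k_\pm v+O(|y|+v^2+|z^0|)$ for some vectors $k_\pm$. Solve the two equations $k\mp a_\pm k'=k_\pm$, and put $z=z^0-ky-k'v^2/2$. Then $F^\pm\cdot\nabla z$ has no term linear in $v$, and Taylor's formula gives \eqref{eq:normal}.
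\end{IEEEproof}

We fix any coordinates satisfying \eqref{eq:normal}. At $x^*$, the derivative $\partial_v$ is the derivative in the direction $e$. If $d=2$, then $z$ is absent, and so is every term below that involves it. Define
\begin{gather*}
  a=a_++a_-,\qquad w_\pm=a_\mp/a,\qquad
  \Sigma_\pm=\sum_\ell r_\ell^\pm(x^*)\,\zeta_\ell\zeta_\ell^T,\quad\text{where }\zeta_\ell=\ell\cdot\nabla z(x^*),\\
  b=w_+b_++w_-b_-,\qquad A=w_+A_++w_-A_-,\qquad \Sigma=w_+\Sigma_++w_-\Sigma_-,\\
  \mu=\tfrac23\big[w_+(n_++m_+/a_+)+w_-(n_--m_-/a_-)\big].
\end{gather*}
The third assumption is needed only for the steady state.
\begin{itemize}
  \item[(A3)] \emph{The equilibrium is stable.} We have $b>0$, and all eigenvalues of $A$ have negative real part.
\end{itemize}

We work in $\mathcal{O}=\{\rho\leq\rho_0\}$ for a small $\rho_0$. Outside the neighborhood $\{\rho<2\rho_0\}$ we redefine $(y,v,z)$ to be a fixed nonzero vector. The letters $C,c$ denote positive constants that do not depend on $N$ or on the state and may change from line to line. All estimates are for large $N$.

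\subsection{Steady States}
An epidemic in a finite network eventually dies out, so we need a notion of steady state that is wider than stationarity. Call a sequence of numbers \emph{negligible} if it is $O(N^{-k})$ for every $k$. A sequence of probability distributions $\pi_N$ is \emph{steady at $x^*$} if
\begin{equation}\label{eq:steady}
  \sup_{|f|\leq1}|\pi_N(\Gen f)|\qquad\text{and}\qquad \pi_N(|x-x^*|>r)
\end{equation}
are negligible, the latter for every $r>0$.

Let $\mathcal{A}_N$ be a set of states that the chain cannot leave, at distance at least $c$ from $x^*$. For the epidemic it is $\{I=0\}$. A distribution $\pi_N$ on the complement of $\mathcal{A}_N$ is \emph{quasi-stationary} if $\Prob_{\pi_N}(X^N(t)=x)=e^{-\lambda_Nt}\pi_N(x)$ for all $x\notin\mathcal{A}_N$ and $t\geq0$. If $\mathcal{A}_N$ is empty, this means stationary. We will show that such distributions are steady under (A1)--(A3) and the following global condition.
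\begin{itemize}
  \item[(A4)] For all $r,\eta>0$ and all large $N$, from every state outside $\mathcal{A}_N$ the chain reaches $\{|x-x^*|\leq r\}$ by time $N^2$ with probability at least $e^{-\eta N}$.
\end{itemize}

\section{The Network Starts Near the Equilibrium}\label{sec:process}
We rescale the coordinates by
\[
  \eps=N^{-1/4},\qquad Y=y/\eps^2,\qquad V=v/\eps,\qquad Z=z/\eps^2,\qquad R=\rho/\eps,
\]
and we define the \emph{energy}
\begin{equation}\label{eq:energy}
  H=\tfrac12V^2+U(Y),\qquad U(Y)=a_+Y^++a_-Y^-.
\end{equation}
These are functions of the state, and we use the same letters for their values along $X^N$.

\begin{theorem}\label{thm:process}
Assume (A1) and (A2), and suppose that $(H^2,Z)$ converges in law at time $0$. Then the process $(H^2,Z)$ converges in law, in the Skorokhod topology, to the solution $(Q,Z)$ of
\begin{subequations}\label{eq:sde}
\begin{align}
  dQ&=\big(\tfrac32\sigma^2a_+a_--\tfrac43bQ\big)\,dt+2\sigma\sqrt{a_+a_-Q}\,dW,\label{eq:cir}\\
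  dZ&=\big(AZ+\mu\sqrt Q\big)\,dt+\Sigma^{1/2}\,dW',
\end{align}
\end{subequations}
with the limiting initial law. Here $W$ and $W'$ are independent standard Brownian motions.
\end{theorem}

Equivalently, $H$ converges to a radial Ornstein--Uhlenbeck process of dimension $3/2$. This dimension is the same for every model that satisfies (A1) and (A2).

\subsection{Drift at the Discontinuity}
Put $M=1+R$, so that $\eps M\leq2\rho_0\leq1$ on $\mathcal{O}$. The estimates of this subsection hold uniformly on $\mathcal{O}$, with constants that do not grow when $\rho_0$ is decreased. We write
\[
  \Delta_\ell f=f(x+\ell/N)-f(x),\qquad \langle f,g\rangle=N\sum_\ell r_\ell\,\Delta_\ell f\,\Delta_\ell g,
\]
so that $\Gen(fg)=f\Gen g+g\Gen f+\langle f,g\rangle$. We abbreviate $b_\alpha=\alpha b_++(1-\alpha)b_-$, and similarly $A_\alpha,m_\alpha,n_\alpha,\Sigma_\alpha$. The restoring acceleration is $-u$, where
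\[
  u=\alpha a_+-(1-\alpha)a_-=a(\alpha-w_+).
\]
For $Y\neq0$ we have $u=U'(Y)$.

For smooth $f$, we have $\Gen f=(\alpha F^++(1-\alpha)F^-)\cdot\nabla f+O(1/N)$, with no error if $f$ is affine. Together with \eqref{eq:normal} and $|x-x^*|=O(\eps M)$, this gives
\begin{equation}\label{eq:basic}
\begin{aligned}
  \Delta_\ell Y&=\eps^2\ell_1,&\quad \Gen Y&=V/\eps,\\
  \Delta_\ell V&=O(\eps^3),&\quad \Gen V&=-u/\eps-b_\alpha V+O(\eps M^2),\\
  \Delta_\ell Z&=\eps^2\big(\zeta_\ell+O(\eps M)\big),&\quad \Gen Z&=A_\alpha Z+m_\alpha Y+n_\alpha V^2+O(\eps M^3).
\end{aligned}
\end{equation}

The kink of $U$ enters through
\[
  d_\ell=\Delta_\ell(Y^+)-\alpha\Delta_\ell Y=\Delta_\ell(Y^-)+(1-\alpha)\Delta_\ell Y,\qquad D=N\sum_\ell r_\ell d_\ell.
\]
Let $J=\{|Y|\leq\eps^2\max_\ell|\ell_1|\}$. By convexity, $0\leq d_\ell\leq C\eps^2\one_J$, and therefore
\begin{equation}\label{eq:Dbound}
  0\leq D\leq C\eps^{-2}\one_J,\qquad 2HD=V^2D+O(\one_J).
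\end{equation}
We have $\Gen(Y^+)=\alpha V/\eps+D$ and $\Gen(Y^-)=-(1-\alpha)V/\eps+D$. The terms of order $1/\eps$ thus cancel in the drift of the energy:
\begin{equation}\label{eq:LH}
  \Gen H=-b_\alpha V^2+aD+O(\eps M^3),\qquad \Delta_\ell H=O(\eps^2).
\end{equation}

The term $D$ is large, and it is supported within one jump of the threshold. To evaluate it we use a small function whose drift contains $V^2D$. For $\kappa=2/\sigma^2$, the exponential in this function approximates the probability that $Y$, moving away from the threshold, is carried back to it by the noise.

\begin{lemma}\label{lem:layer}
Fix $\kappa>0$, and define
\[
  s=(VY)^+/\eps,\qquad \omega=e^{-\kappa s},\qquad \chi=\eps|V|(1-\omega),\qquad
  \iota=\alpha\one_{\{V>0\}}+(1-\alpha)\one_{\{V<0\}}.
\]
On $\mathcal{O}$ we have $0\leq\chi\leq\eps M$ and $|\Delta_\ell\chi|\leq C\eps^2\big(M^2e^{-\kappa|VY|/\eps}+\eps^2\big)$. Moreover,
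\begin{equation}\label{eq:layer}
\begin{split}
  \Gen\chi={}&\kappa V^2D\,\big(1+O(\eps M)\big)
  +\frac{\iota\kappa|V|^3\omega}{\eps}\Big(1-\frac{\kappa\sigma^2}{2}+O(\eps M)\Big)\\
  &-|u|(1-\omega+\kappa s\omega)+O(\eps M).
\end{split}
\end{equation}
\end{lemma}
\begin{IEEEproof}
For $q\geq0$, let $\phi(p,q)=\eps p^+(1-e^{-\kappa p^+q/\eps})$. Then $\chi=\phi(V,Y^+)+\phi(-V,Y^-)$. We treat the first summand. The second is obtained by replacing $(Y,V,\alpha,u)$ with $(-Y,-V,1-\alpha,-u)$.

With $t=\kappa p^+q/\eps$, we have $\phi_p=\eps(1-e^{-t}+te^{-t})$. This function is $O(\eps)$, it vanishes if $p\leq0$ or $q=0$, and it is locally Lipschitz with $|\phi_{pp}|\leq Cq$ and $|\phi_{pq}|\leq C|p|$. Write $q=Y^+$ and $q_\ell=\Delta_\ell(Y^+)$. By \eqref{eq:basic},
\begin{equation}\label{eq:split}
  \Delta_\ell\phi(V,Y^+)=\big[\phi(V,q+q_\ell)-\phi(V,q)\big]+\phi_p(V,q)\Delta_\ell V+O(\eps^5M).
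\end{equation}
We multiply by $Nr_\ell$ and sum over $\ell$. The last term gives $O(\eps M)$. The middle term gives $\phi_p\Gen V$. It vanishes unless $V>0$ and $Y>0$, and in that case it equals $-|u|(1-\omega+\kappa s\omega)+O(\eps M)$.

The bracket vanishes if $V\leq0$. If $V>0$, then $Vq_\ell/\eps=O(\eps M)$, so the bracket equals
\begin{equation}\label{eq:bracket}
  \eps V\omega\big(1-e^{-\kappa Vq_\ell/\eps}\big)
  =\kappa V^2\omega\Big[q_\ell-\frac{\kappa V}{2\eps}\,q_\ell^2\,\big(1+O(\eps M)\big)\Big].
\end{equation}
Note that $\alpha(1-\alpha)|\Delta_\ell Y|\leq d_\ell$. This is trivial if $Y\neq0$, and if $Y=0$ it follows from $d_\ell=(1-\alpha)(\Delta_\ell Y)^++\alpha(\Delta_\ell Y)^-$. Since $q_\ell=\alpha\Delta_\ell Y+d_\ell$, we get $q_\ell^2=\alpha(\Delta_\ell Y)^2+O(\eps^2d_\ell)$. Hence, by (A1),
\[
  N\sum_\ell r_\ell q_\ell=\frac{\alpha V}{\eps}+D,\qquad
  N\sum_\ell r_\ell q_\ell^2=\alpha\big(\sigma^2+O(\eps M)\big)+O(\eps^2D).
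\]
We substitute these sums into \eqref{eq:bracket}. As $\omega=1+O(\eps M)$ on $J$, we obtain the first two terms of \eqref{eq:layer}.

Finally, \eqref{eq:bracket} is $O(\eps^2M^2\omega)$, and it vanishes unless $Y>0$ or the state is in $J$. In both cases $\omega\leq Ce^{-\kappa|VY|/\eps}$. The other terms of \eqref{eq:split} are $O(\eps^4)$. This proves the bound on $\Delta_\ell\chi$.
\end{IEEEproof}

\subsection{Averaging over the Oscillations}
On the time scale $\eps$, the drifts \eqref{eq:basic} reduce to the \emph{fast flow}
\begin{equation}\label{eq:fast}
  \dot Y=V,\qquad \dot V=-U'(Y),\qquad \dot Z=0.
\end{equation}
Points with $H=0$ are at rest. On an orbit with $H>0$, the variable $V$ falls from $\sqrt{2H}$ to $-\sqrt{2H}$ at rate $a_+$ while $Y>0$, and then rises back at rate $a_-$ while $Y<0$. The period is
\begin{equation}\label{eq:period}
  \mathcal{T}(H)=2\sqrt{2H}\,\big(a_+^{-1}+a_-^{-1}\big).
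\end{equation}
Let $\bar g(H,Z)$ denote the time average of a function $g(Y,V,Z)$ over the orbit. Under this average, $Y$ has sign $\pm$ with probability $w_\pm$, and $V$ is uniform on $[-\sqrt{2H},\sqrt{2H}]$, independently of that sign. So $V^2$ and $U(Y)$ both have mean $2H/3$ on each side of the threshold, and
\begin{equation}\label{eq:averages}
  \bar u=0,\qquad \overline{|u|}=2a_+a_-/a,\qquad \overline{u^2}=a_+a_-.
\end{equation}

For the rest of this section we fix $T$ and $R_0$, and constants may depend on them. Let $\tau$ be the minimum of $T$ and the first time at which $R>R_0$.

\begin{lemma}\label{lem:average}
\begin{itemize}
  \item[(i)] If the initial states are deterministic and $(Y,V,Z)(0)$ converges, then $(Y,V,Z)(\eps t)$ converges to the fast flow, in probability and locally uniformly in $t$.
  \item[(ii)] For any initial laws and any $\eta>0$, $\ \limsup_N\E\int_0^\tau\one_{\{H\leq\eta\}}\,dt\leq C\eta$.
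  \item[(iii)] Let $g$ be Borel, locally bounded, and continuous on $\{YV\neq0\}$. For any initial laws, $\E\sup_{t\leq\tau}\big|\int_0^t(g-\bar g)\,dt'\big|\to0$.
\end{itemize}
\end{lemma}
\begin{IEEEproof}
(i) Stop the process when it leaves a large compact set whose interior contains the limiting orbit. After the time change, the drifts of $Y,V,Z$ are $V$, $-u+O(\eps)$ and $O(\eps)$, and the martingale parts have variance $O(\eps t)$. So the processes are tight. Until it is stopped, every limit is Lipschitz and satisfies $\dot Y=V$ and $\dot Z=0$, with $\dot V=-U'(Y)$ wherever $Y\neq0$. At almost every time with $Y=0$ we have $V=\dot Y=0$. Hence $H$ is constant, and the limit is never stopped. If $H=0$, the limit is at rest. If $H>0$, it crosses $Y=0$ transversally, so it is the periodic orbit.

(ii) Since $v(x^*)=0$ and $\sigma^2>0$, jumps with $\ell_1>0$ and jumps with $\ell_1<0$ both have positive rates at $x^*$. A jump with $\ell_1\neq0$ and $\ell_1Y\geq0$ increases $U(Y)$ by at least $c\eps^2$, and it changes $V^2$ by $O(\eps^3)$. Thus $\langle H,H\rangle\geq c$ on $\{R\leq R_0\}$. Let $\psi(0)=0$ and $\psi'(h)=\min(h,2\eta)$ for $h\geq0$. By convexity, \eqref{eq:LH} and $D\geq0$,
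\[
  \Gen\psi(H)\geq\psi'(H)\Gen H+\tfrac12\langle H,H\rangle\one_{\{H\leq\eta\}}\geq-C\eta+c\one_{\{H\leq\eta\}}.
\]
Up to time $\tau$ we have $0\leq\psi(H)\leq C\eta$, so Dynkin's formula gives the claim.

(iii) By (ii), at a cost of $C\eta$ we may replace $g-\bar g$ by $g_1=(g-\bar g)\vartheta(H,Z)$. Here $\vartheta$ is a continuous cutoff, compactly supported in $\{H>0\}$ and equal to $1$ on $\{H\geq\eta,\,R\leq R_0\}$. The function $g_1$ is bounded and has mean zero on every orbit, and the periods are bounded on its support. Its integral along the fast flow over any interval $[0,L]$ is therefore bounded by a constant $C_1$ independent of $L$.

The fast flow spends zero time at the discontinuities of $g_1$. So (i), applied along convergent subsequences of initial states, gives
\[
  \limsup_N\ \sup_{x:\,R\leq R_0}\ \eps^{-1}\E_x\Big|\int_0^{L\eps}g_1\,dt\Big|\leq C_1.
\]
Cut $[0,T]$ into blocks of length $L\eps$, and apply the Markov property to each block that starts before $\tau$. An incomplete block contributes $O(L\eps)$. The upper limit of the expectation in (iii) is thus at most $C\eta+C_1T/L$. Let $L\to\infty$ and then $\eta\to0$.
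\end{IEEEproof}

\subsection{Convergence of the Energy}
We use the following form of \cite[Ch.~7, Theorem~4.1]{ethier-kurtz}. Consider a diffusion with continuous coefficients and a well-posed martingale problem, and a sequence of processes, each the sum of a drift integral and a square-integrable martingale with continuous predictable covariation. Suppose that, up to any fixed time and the exit from any ball, the jumps tend to zero uniformly, and the drift integrals and predictable covariations differ from the time integrals of the corresponding coefficients along the process by terms that tend to zero, uniformly in time, in probability. If the initial laws converge, then the processes converge in law to the diffusion.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:process}]
Equation~\eqref{eq:cir}, with $Q^+$ under the root, has a pathwise unique solution by the Yamada--Watanabe theorem \cite[Sec.~5.2]{karatzas-shreve}. Given $Q$, the equation for $Z$ is linear. So the martingale problem is well posed. Up to time $\tau$, the jumps of $(H^2,Z)$ are $O(\eps^2)$. It remains to identify the drifts and covariations.

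Take $\kappa=2/\sigma^2$, and put $\mathcal{E}=\eps+e^{-\kappa|VY|/(2\eps)}$. Then $\one_J\leq C\mathcal{E}$. We claim that
\begin{equation}\label{eq:small}
  \E\int_0^\tau\mathcal{E}\,dt\to0.
\end{equation}
For each $k$ and large $N$, we have $\mathcal{E}\leq\eps+g_k$, where $g_k=e^{-k|VY|}\leq1$. As $k\to\infty$, the average $\bar g_k$ tends to zero uniformly on $\{H\geq\eta\}$. So \eqref{eq:small} follows from parts (ii) and (iii) of Lemma~\ref{lem:average}.

On $\{R\leq R_0\}$ we have $\Delta_\ell H=\eps^2(u\ell_1+O(\mathcal{E}))$. Up to errors $O(\mathcal{E})$, therefore,
\[
  \langle H^2,H^2\rangle=4\sigma^2u^2H^2,\qquad
  \langle H^2,Z\rangle=2Hu\sum_\ell r_\ell(x^*)\ell_1\zeta_\ell,\qquad
  \langle Z,Z^T\rangle=\Sigma_\alpha.
\]
By (A1), the sum in the middle is the same on both sides of the threshold. The three orbit averages are thus $4\sigma^2a_+a_-H^2$, $0$ and $\Sigma$. By \eqref{eq:basic}, the main part of $\Gen Z$ has average $AZ+\mu H$. Lemma~\ref{lem:average} and \eqref{eq:small} give the required convergence for these four quantities. The values on $\{Y=0\}$ play no role, since this set lies in $J$.

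We turn to the drift of $H^2$. By \eqref{eq:Dbound} and \eqref{eq:LH},
\begin{equation}\label{eq:LH2}
  \Gen H^2=aV^2D-2b_\alpha HV^2+\sigma^2u^2+O(\mathcal{E}).
\end{equation}
All terms on the right except the first are bounded, so Dynkin's formula gives $\E\int_0^\tau V^2D\,dt\leq C$. Our choice of $\kappa$ makes the second term of \eqref{eq:layer} $O(\iota\omega)$, which is $O(\mathcal{E})$ because $\iota\neq0$ implies $VY\geq0$. Hence
\[
  \Gen\chi=\kappa V^2D-|u|\one_{\{VY>0\}}+O(\mathcal{E}+\eps V^2D).
\]
Substituting into \eqref{eq:LH2}, we get $\Gen H^2=g+(a/\kappa)\Gen\chi+O(\mathcal{E}+\eps V^2D)$, where
\[
  g=-2b_\alpha HV^2+\sigma^2u^2+\tfrac12a\sigma^2|u|\one_{\{VY>0\}}.
\]
The integral of the error tends to zero in mean. The integral of $\Gen\chi$ is an increment of $\chi$, which is $O(\eps)$, minus a martingale. By Lemma~\ref{lem:layer}, $\langle\chi,\chi\rangle=O(\mathcal{E})$, so this martingale tends to zero uniformly by \eqref{eq:small} and Doob's inequality. Finally, \eqref{eq:averages} gives, for $H>0$,
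\[
  \bar g=-\tfrac43bH^2+\sigma^2a_+a_-+\tfrac12\sigma^2a_+a_-,
\]
which is the drift in \eqref{eq:cir}. Lemma~\ref{lem:average} completes the proof.
\end{IEEEproof}

\section{The Network is in Steady State}\label{sec:steady}
We now show that the scaling of Theorem~\ref{thm:process} is the one that the network has in the long run. Define
\begin{equation}\label{eq:hbar}
  h_*=\frac{\Gamma(5/4)}{\Gamma(3/4)}\sqrt{\frac{3\sigma^2a_+a_-}{2b}}.
\end{equation}

\begin{theorem}\label{thm:steady}
Assume (A1)--(A3).
\begin{itemize}
\item[(i)] Let $x_N\to x^*$, let $1/T_N$ be negligible, and let $\log T_N=o(N)$. Then the time averages $T_N^{-1}\int_0^{T_N}\Prob_{x_N}(X^N(t)\in\cdot)\,dt$ are steady at $x^*$. If (A4) also holds, every sequence of stationary or quasi-stationary distributions is steady at $x^*$, and $\lambda_N\leq e^{-cN}$.
\item[(ii)] Under every sequence $\pi_N$ that is steady at $x^*$, the triple $(Y,V,Z)$ converges in law and with all moments. In the limit, $(H^2,Z)$ has the unique invariant law of \eqref{eq:sde}. Given $(H,Z)$, the pair $(Y,V)$ is distributed on its orbit according to time. The density of $(Y,V)$ is proportional to
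\begin{equation}\label{eq:density}
  \exp\Big\{-\frac{2b}{3\sigma^2a_+a_-}\big(\tfrac12V^2+a_+Y^++a_-Y^-\big)^2\Big\}.
\end{equation}
\item[(iii)] For every such sequence and every smooth function $f$ on $\mathbb{R}^d$,
\begin{equation}\label{eq:refined}
  \pi_N(f)=f(x^*)+\frac{h_*}{\sqrt N}\Big[\frac23\Big(\frac1{a_+}-\frac1{a_-}\Big)\partial_yf+\frac13\partial_v^2f-(\partial_zf)A^{-1}\mu\Big]+o(N^{-1/2}),
\end{equation}
where the derivatives are taken at $x^*$ in the coordinates $(y,v,z)$. In particular,
\[
  \sqrt N\,\pi_N(|x-x^*|^2)\to\tfrac23h_*|e|^2>0.
\]
\end{itemize}
\end{theorem}

\subsection{Local Stability}
We need a Lyapunov function that works on all of $\mathcal{O}$, including the states next to the threshold, where $\Gen H$ can be of order $\sqrt N$.

\begin{lemma}\label{lem:lyapunov}
Assume (A1)--(A3), and let $\rho_0$ be small. There are functions $\Phi=\Phi_N\geq1$ on $\{\rho<2\rho_0\}$ with $cM^4\leq\Phi\leq CM^4$. They satisfy
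\begin{equation}\label{eq:lyap}
\begin{gathered}
  cN|x-x^*|^4\leq\Phi\leq C(1+N|x-x^*|^2),\\
  \Gen\Phi\leq C-c\Phi,\qquad |\Delta_\ell\Phi|\leq C,\qquad \langle\Phi,\Phi\rangle\leq C\Phi\qquad\text{on }\mathcal{O}.
\end{gathered}
\end{equation}
\end{lemma}
\begin{IEEEproof}
We first remove the oscillating parts of the drifts of $H$ and $Z$. By the product rule and \eqref{eq:basic}, the following identities hold up to errors $O(\eps|V|D+\eps M^3)$:
\begin{align*}
  \Gen(\eps Y^+V)&=\alpha V^2-a_+Y^+,&
  \Gen(\eps Y^-V)&=-(1-\alpha)V^2+a_-Y^-,\\
  \Gen(\eps V^3)&=-3a_+\alpha V^2+3a_-(1-\alpha)V^2,&
  \Gen(\eps VZ)&=-uZ.
\end{align*}
The first three right-hand sides are linearly independent and have orbit average zero. Together with $H$, they span the linear combinations of $\alpha V^2$, $(1-\alpha)V^2$, $Y^+$ and $Y^-$. These combinations include $b_\alpha V^2$ and the components of $m_\alpha Y+n_\alpha V^2$. Also $A_\alpha-A=(u/a)(A_+-A_-)$.

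Hence there are a scalar $G_0$ and a vector $G_1$, with components in the span of $Y^+V$, $Y^-V$ and $V^3$, such that
\[
  \hat H=H+\eps G_0,\qquad \hat Z=Z+\eps G_1+\frac{\eps V}{a}(A_+-A_-)Z
\]
satisfy, up to the same errors,
\[
  \Gen\hat H=-\tfrac23bH+aD,\qquad \Gen\hat Z=AZ+\mu H.
\]
We have $|\hat H-H|\leq C\eps|V|H$ and $|\hat Z-Z|\leq C\eps|V|R^2$. The jumps of $\hat H$ and $\hat Z$ are $O(\eps^2)$.

By (A3), there is a positive definite $B$ with $A^TB+BA=-\mathrm{Id}$. Fix $\theta>0$ so small that the quadratic form $-\frac43bH^2-\theta|Z|^2+2\theta HZ^TB\mu$ is negative definite in $(H,Z)$. Put $\Psi=\hat H^2+\theta\hat Z^TB\hat Z$. For small $\rho_0$, the function $\Psi$ is comparable to $R^4$. The product rule and \eqref{eq:Dbound} give
\[
  \Gen\Psi\leq-cM^4+C\big(1+V^2D+\eps|V|M^2D+\eps M^5\big).
\]
Here $\eps M^5\leq2\rho_0M^4$. Since $\eps^2D\leq C$, we also have $\eps|V|M^2D\leq LV^2D+CM^4/L$ for every $L>0$. Taking $L$ large and $\rho_0$ small, we obtain
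\[
  \Gen\Psi\leq C_1(1+V^2D)-cM^4.
\]

Now apply Lemma~\ref{lem:layer} with $\kappa=1/\sigma^2$. For small $\rho_0$, the second term of \eqref{eq:layer} is nonnegative, so $\Gen\chi\geq\frac12\kappa V^2D-C$. Also $0\leq\chi\leq1$. The function
\[
  \Phi=1+\Psi+\frac{2C_1}{\kappa}(1-\chi)
\]
is therefore comparable to $M^4$, and $\Gen\Phi\leq C-c\Phi$. Its jumps are $O(\eps^2M^2)$, which gives the last two bounds in \eqref{eq:lyap}. The first line of \eqref{eq:lyap} follows from $R^4=N\rho^4$ and $c|x-x^*|^4\leq\rho^4\leq C|x-x^*|^2$.
\end{IEEEproof}

\subsection{Existence of Steady States}
The next proof uses (A1)--(A3) only through \eqref{eq:lyap}. Its last part is in the spirit of \cite{faure-schreiber}.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:steady}(i)]
By \eqref{eq:lyap} there are $\theta_0,c_0>0$ such that, for $0<\theta\leq\theta_0$,
\[
  \Gen e^{\theta\Phi}\leq e^{\theta\Phi}\big(\theta\Gen\Phi+C\theta^2\langle\Phi,\Phi\rangle\big)\leq\theta(C-c_0\Phi)e^{\theta\Phi}\qquad\text{on }\mathcal{O}.
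\]
Fix a small $r>0$. Choose $q>0$ so that $\{\Phi\leq2qN\}$ lies within distance $r$ of $x^*$, and let $E_N=\{\Phi\leq qN\}$. This set contains all states in a fixed ball around $x^*$.

Put $\theta(t)=\theta_0e^{c_0(t-2)}$. Then $\exp(\theta(t)\Phi-C\theta_0t)$, stopped when $\Phi$ exceeds $2qN$, is a supermartingale on $[0,2]$. Starting in $E_N$, the probability of stopping is at most $Ce^{-\theta(0)qN}$. The probability of being unstopped and outside $E_N$ at a given time $t\in[1,2]$ is at most $Ce^{-(\theta(1)-\theta(0))qN}$. Iterating, we find $c_r>0$ such that
\begin{equation}\label{eq:stay}
  \Prob_x(X^N(t)\notin E_N)\leq te^{-c_rN}\qquad\text{for all }x\in E_N,\ t\geq1.
\end{equation}
For the time averages, the two quantities in \eqref{eq:steady} are therefore at most $2/T_N$ and $1/T_N+T_Ne^{-c_rN}$. Both are negligible.

Now assume (A4), let $\pi_N$ be quasi-stationary, and put $t=N^2+1$. By (A4), \eqref{eq:stay} and the strong Markov property,
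\[
  \pi_N(E_N)\geq\Prob_{\pi_N}(X^N(t)\in E_N)\geq\pi_N(E_N)(1-te^{-c_rN})+\tfrac12e^{-\eta N}\pi_N(E_N^c).
\]
Taking $\eta=c_r/2$ shows that $\pi_N(E_N^c)$ is exponentially small. The number $\lambda_N$ is the mean rate of jumps into $\mathcal{A}_N$, and no such jump starts in $E_N$. So $\lambda_N\leq CN\pi_N(E_N^c)$. Finally, $|\pi_N(\Gen f)|\leq2\lambda_N$ for $|f|\leq1$.
\end{IEEEproof}

\subsection{The Limit Law}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:steady}(ii) and (iii)]
Extend $\Phi$ by zero, so that $\Phi\leq CN$ everywhere. For each integer $k\geq1$, \eqref{eq:lyap} gives
\[
  \Gen\Phi^k\leq k\Phi^{k-1}\Gen\Phi+C_k\Phi^{k-2}\langle\Phi,\Phi\rangle\leq C_k'-c_k\Phi^k\qquad\text{on }\mathcal{O}.
\]
By \eqref{eq:steady}, $\pi_N(\Gen\Phi^k)$ is negligible, and so is the integral outside $\mathcal{O}$ of any function bounded by a power of $N$. Hence all moments of $(Y,V,Z)$ under $\pi_N$ are bounded. It suffices to identify a subsequential limit $\nu$ of their laws.

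Start the chain from $\pi_N$. Applying \eqref{eq:steady} to the functions $x\mapsto\E_xf(X^N(t))$ shows that the law of $X^N(t)$ is within $o(1)$ of $\pi_N$ in total variation, uniformly for bounded $t$. By Theorem~\ref{thm:process}, the law of $(H^2,Z)$ under $\nu$ is invariant for \eqref{eq:sde}.

There is only one invariant law. Indeed, two solutions of \eqref{eq:cir} with the same noise and deterministic initial values remain ordered \cite[Sec.~5.2]{karatzas-shreve}, so $\E|Q_t-Q_t'|=e^{-4bt/3}|Q_0-Q_0'|$. By (A3) and $|\sqrt Q-\sqrt{Q'}|\leq|Q-Q'|^{1/2}$, we also have $\E|Z_t-Z_t'|\to0$. The invariant law of the square-root diffusion \eqref{eq:cir} is the gamma law with shape $3/4$ and rate $2b/(3\sigma^2a_+a_-)$ \cite{cir}. Thus $H$ has density proportional to
\begin{equation}\label{eq:Hdensity}
  \sqrt h\,\exp\Big\{-\frac{2bh^2}{3\sigma^2a_+a_-}\Big\},\qquad h>0,
\end{equation}
and its mean is $h_*$.

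Next, let $g$ be continuous with compact support. Then $g-\bar g$ is bounded and continuous. Apply Lemma~\ref{lem:average}(iii) with $T=1$. By Theorem~\ref{thm:process}, the upper limit of $\Prob(\tau<1)$ tends to zero as $R_0\to\infty$. It follows that $\nu(g)=\nu(\bar g)$, which is the statement on the conditional law. The flow \eqref{eq:fast} is Hamiltonian, so area in the $(Y,V)$ plane is the product of $dH$ and time along the orbit. The density of $(Y,V)$ is therefore \eqref{eq:Hdensity} divided by the period \eqref{eq:period}. This proves (ii).

For (iii), expand
\[
  f=f(x^*)+v\,\partial_vf+y\,\partial_yf+\tfrac12v^2\partial_v^2f+(\partial_zf)z+O(\rho^3).
\]
The remainder has mean $O(N^{-3/4})$. The mean of $v$ is negligible, since $v=\Gen y$ on $\mathcal{O}$. The orbit averages give
\[
  \nu(V^2)=\tfrac23h_*,\qquad
  \nu(Y)=\tfrac23h_*\Big(\frac{w_+}{a_+}-\frac{w_-}{a_-}\Big)=\tfrac23h_*\Big(\frac1{a_+}-\frac1{a_-}\Big).
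\]
Invariance gives $A\nu(Z)+\mu h_*=0$. This proves \eqref{eq:refined}. For $f=|x-x^*|^2$, the first derivatives vanish and $\partial_v^2f=2|e|^2$.
\end{IEEEproof}

\subsection{Conclusion}
The steady state is an oscillation. By Theorem~\ref{thm:steady}(ii) and Lemma~\ref{lem:average}(i), the process $(Y,V)(N^{-1/4}t)$ converges in law to an orbit of \eqref{eq:fast} with uniform phase. Its energy has the density \eqref{eq:Hdensity}, so the orbit is almost surely periodic and nonconstant. By Theorem~\ref{thm:process}, the amplitude changes appreciably only over a number of cycles of order $N^{1/4}$.

\section{The Users Learn Faster}\label{sec:learning}
We return to the epidemic \eqref{eq:rates}, and we assume that $\delta/\beta+I^*<1$. This is the case in which the mean-field infection can saturate. Put
\[
  S^*=\frac\delta\beta,\qquad P^*=1-S^*-I^*,\qquad \gamma_c=\frac{\delta I^*}{P^*},\qquad I_1(\gamma)=\frac{1-\delta/\beta}{1+\delta/\gamma}.
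\]
The endemic equilibrium found in \cite{selfish} has $S=S^*$ and $I=\min(I_1(\gamma),I^*)$. We denote it by $x^*$, in the coordinates $x=(I,S)$. Note that $I_1(\gamma)<I^*$ exactly when $\gamma<\gamma_c$.

If $NI^*>1$, the chain is irreducible on $\{I>0\}$. From any such state it can reach one Infected and $N-1$ Susceptible users, and from there it can reach any other by infections followed by disinfections. So it has a unique quasi-stationary distribution $\pi_N^\gamma$, which is the long-time limit of its law conditional on $I>0$ \cite{darroch-seneta}. Let $\bar I_N(\gamma)=\pi_N^\gamma(I)$.

\begin{theorem}\label{thm:epidemic}
Fix $\beta,\gamma,\delta>0$ and $I^*>0$ with $\delta/\beta+I^*<1$. If $\gamma<\gamma_c$, then $\bar I_N(\gamma)\to I_1(\gamma)$. If $\gamma>\gamma_c$, then (A1)--(A4) hold, and
\begin{align}
  \sqrt N\,\big(\bar I_N(\gamma)-I^*\big)&\to\mathcal{C}(\gamma):=K\Big(\frac{P^*\sqrt\xi}{\xi+1-I^*}-\frac{S^*}{\sqrt\xi}\Big),\label{eq:C}\\
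  \sqrt N\,\pi_N^\gamma\big((S-S^*)^2\big)&\to KS^*\sqrt\xi,\label{eq:varS}
\end{align}
where
\[
  \xi=S^*\Big(\frac{\gamma}{\gamma_c}-1\Big),\qquad K=\frac{2\,\Gamma(5/4)}{\sqrt3\,\Gamma(3/4)}\approx0.854.
\]
If $2\delta/\beta+I^*\geq1$, then $\mathcal{C}$ is negative and strictly increasing on $(\gamma_c,\infty)$. If $2\delta/\beta+I^*<1$, then $\mathcal{C}$ is strictly increasing on $(\gamma_c,\gamma_{\max}]$, and it is positive and strictly decreasing on $[\gamma_{\max},\infty)$, where
\begin{equation}\label{eq:gammamax}
  \gamma_{\max}=\gamma_c\Big(1+(1-I^*)\,\frac{P^*+2S^*+\sqrt{P^*(P^*+8S^*)}}{2S^*(P^*-S^*)}\Big).
\end{equation}
\end{theorem}

\subsection{Domain of Attraction}
\begin{lemma}\label{lem:access}
For every $\gamma>0$, the epidemic satisfies (A4) with $\mathcal{A}_N=\{I=0\}$.
\end{lemma}
\begin{IEEEproof}
Every solution of the mean-field inclusion with $I(0)>0$ converges to $x^*$. This is a result of \cite{selfish}, and we include a short proof. The inclusion is
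\[
  \dot I=(\beta S-\delta)I,\qquad \dot S=-(\beta I+\gamma)S+\gamma(1-\alpha)(1-I),
\]
with $\alpha\in[0,1]$ free at $I=I^*$. For $q=\log I$ it becomes $\ddot q+(\beta I+\gamma)\dot q\in-\partial\Pi(q)$, where
\[
  \Pi'(q)=\delta(\beta I+\gamma)-\beta\gamma(1-I)\one_{\{I<I^*\}}.
\]
The function $\Pi$ is strictly convex and coercive, with its minimum at $\log\min(I_1,I^*)$. The derivative of $\frac12\dot q^2+\Pi(q)$ is $-(\beta I+\gamma)\dot q^2$ almost everywhere. So $q$ is bounded and $\dot q$ is square integrable. Since $\dot q=\beta S-\delta$ is Lipschitz, it tends to zero. If $q$ had a limit point other than the minimizer, then $\ddot q$ would have a fixed sign and be bounded away from zero on arbitrarily late intervals of length one. This contradicts $\dot q\to0$.

Fix $0<\eta<\min(I^*,1/4)$ and $r>0$. Locally uniform limits of solutions are solutions \cite[\S7]{filippov}. By compactness, there is a time $T$ by which every solution starting in $\{I\geq\eta\}$ has come within $r/2$ of $x^*$. If $X^N(0)\to x$, the uniform distance on $[0,T]$ from $X^N$ to the set of solutions starting at $x$ tends to zero in probability \cite{gast-gaujal}. Passing to convergent subsequences of initial states, we conclude that from every state with $I\geq\eta$ the chain comes within $r$ of $x^*$ by time $T$ with probability at least $1/2$.

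Now start with $0<I<\eta$, where no Susceptible user adopts protection. As long as $S<1/2$, we require the next jump to be $P\to S$. Since $P\geq1/4$, each such jump has probability at least $(1+4(\beta+\delta)\eta/\gamma)^{-1}$, and there are at most $N$ of them. Then, until $I\geq\eta$, we require every jump that changes $I$ to be an infection. During this phase $S\geq1/4$, so each of these at most $\eta N$ requirements has conditional probability at least $\beta/(\beta+4\delta)$.

The whole event has probability at least $e^{-C\eta N}$, with $C$ independent of $\eta$. It involves at most $2N$ jumps, and each holding time has mean at most $1/\delta$. Given the jumps, it is completed by time $4N/\delta$ with probability at least $1/2$. As $\eta$ is arbitrarily small, (A4) follows.
\end{IEEEproof}

\subsection{The Mean Infection Level}
\begin{IEEEproof}[Proof of Theorem~\ref{thm:epidemic}]
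Let $\gamma<\gamma_c$. The rates are smooth near $x^*$. The Jacobian $\mathcal{J}$ at $x^*$ has trace $-\beta I_1-\gamma<0$ and determinant $\beta I_1(\delta+\gamma)>0$. Choose a positive definite $B$ with $\mathcal{J}^TB+B\mathcal{J}=-\mathrm{Id}$. Then $\Phi=1+N(x-x^*)^TB(x-x^*)$ satisfies \eqref{eq:lyap} near $x^*$. By Lemma~\ref{lem:access} and the proof of Theorem~\ref{thm:steady}(i), $\pi_N^\gamma$ concentrates at $x^*$.

Let $\gamma>\gamma_c$. Assumption (A1) holds with $v=(\beta S-\delta)I$ and $\sigma^2=2\delta I^*$. The drift of $S$ is $-(\beta I+\gamma)S$ above the threshold and $-\beta SI+\gamma(1-S-I)$ below it. So (A2) holds with $e=(0,1/(\beta I^*))$ and
\begin{align*}
  a_+&=\beta I^*(\beta I^*+\gamma)S^*=(\beta I^*)^2\,\frac{S^*(\xi+1-I^*)}{P^*},\\
  a_-&=\beta I^*(\gamma P^*-\delta I^*)=(\beta I^*)^2\,\xi.
\end{align*}
On each side, $F^\pm\cdot\nabla v=v^2/I+\beta IF_2^\pm$. Differentiating in the direction $e$ gives $b_\pm=\beta I^*+\gamma$, so (A3) holds. Lemma~\ref{lem:access} gives (A4). Substitution in \eqref{eq:hbar} yields
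\[
  \tfrac23h_*=K(\beta I^*)^2S^*\sqrt\xi.
\]
Now \eqref{eq:C} and \eqref{eq:varS} are \eqref{eq:refined} for $f=I$ and $f=(S-S^*)^2$.

The variable $t=\xi/(1-I^*)$ increases with $\gamma$ and ranges over $(0,\infty)$. The function $\mathcal{C}$ is a positive constant times
\[
  \frac{(P^*-S^*)t-S^*}{(1+t)\sqrt t}.
\]
It tends to zero as $t\to\infty$, and its derivative has the sign of
\[
  -(P^*-S^*)t^2+(P^*+2S^*)t+S^*.
\]
If $P^*\leq S^*$, which is the condition $2\delta/\beta+I^*\geq1$, this polynomial is positive for all $t>0$. Otherwise it has exactly one positive root, where it changes from positive to negative. This root gives \eqref{eq:gammamax}.
\end{IEEEproof}

\subsection{Users with Different Thresholds}
The local results also cover the heterogeneous users of \cite{selfish}, with any number of classes. Let class $j$ contain a fixed fraction $\nu_j$ of the users, and let it have its own learning rate $\gamma_j>0$ and its own threshold. The thresholds are distinct.

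Consider an equilibrium at which $I$ equals the threshold $I^*$ of class $k$, with fractions $S^j,I^j,P^j$ in class $j$. Suppose that
\[
  a_+=\beta I^*(\beta I^*+\gamma_k)S^k>0,\qquad a_-=\beta I^*(\gamma_kP^k-\beta I^*S^k)>0.
\]
Take $x=(I,S,(S^j,I^j)_{j\neq k})$, and let $z$ be the deviation of $(S^j,I^j)_{j\neq k}$ from equilibrium. As above, (A1) and (A2) hold, with $\sigma^2=2\delta I^*$ and $b_\pm=\beta I^*+\gamma_k$. Near the equilibrium the drift of $z$ is smooth and depends only on $(y,z)$, so \eqref{eq:normal} holds. The matrix $A$ is block diagonal, with blocks
\[
  \begin{pmatrix}-\beta I^*-\gamma_j&-\gamma_j\\ \beta I^*&-\delta\end{pmatrix}
  \qquad\text{or}\qquad
  \begin{pmatrix}-\beta I^*-\gamma_j&0\\ \beta I^*&-\delta\end{pmatrix},
\]
according to whether the threshold of class $j$ is above or below $I^*$. Each block has negative trace and positive determinant, so (A3) holds. Theorem~\ref{thm:process} therefore applies, and Theorem~\ref{thm:steady} applies to the time averages in its part (i). We do not verify (A4) for several classes.

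\subsection{Conclusion}
Consider one class of users with $\delta/\beta+I^*<1$, and two fixed learning rates $\gamma<\gamma'$, both different from $\gamma_c$. If $2\delta/\beta+I^*\geq1$, then $\bar I_N(\gamma)<\bar I_N(\gamma')$ for all large $N$. Faster learning continues to raise the infection after the mean-field curve has become flat.

If $2\delta/\beta+I^*<1$, the same inequality holds when $\gamma'\leq\gamma_{\max}$. When $\gamma\geq\gamma_{\max}$, we have instead
\[
  \bar I_N(\gamma)>\bar I_N(\gamma')>I^*\qquad\text{for all large }N.
\]
The mean infection then exceeds the level at which users choose protection, and faster learning lowers it. For example, $\beta=10\delta$ and $I^*=0.1$ give $\gamma_c=\delta/8$ and $\gamma_{\max}\approx1.84\,\delta$.

The reason is an asymmetry between the two halves of an oscillation. For large $\gamma$, users adopt protection above the threshold at a rate close to $\gamma S^*$, and they drop it below the threshold at a rate close to $\gamma P^*$. If the Protected outnumber the Susceptible, the network reacts more weakly to an excess of infection than to a deficit. The excursions above $I^*$ are then the longer and larger ones. Faster learning shrinks all excursions of $I$, and so it reduces the excess.

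\section{Conclusions}
We have determined the fluctuations of a population process at a stable equilibrium maintained by an indirect threshold response, under (A1)--(A3). The steady state oscillates with amplitude of order $N^{-1/4}$. The limit law of the oscillation depends on the model only through the two restoring accelerations, the damping and the noise in the monitored quantity.

For the selfish response model with one class of users, these results give an exact criterion for whether faster learning keeps raising the mean infection in the saturated regime. The differences in that regime have order $N^{-1/2}$. The finite network also oscillates there, although its mean-field limit has no periodic solution.

All limits were taken with the parameters fixed. The critical rate $\gamma=\gamma_c$, where $a_-=0$, and learning rates that grow with $N$ are not covered.

\end{document}
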